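# Byzantine-Resilient Decentralized Multi-Task Representation Learning: With Few Tasks per Node, Worst-Case Communication Is Exponential in the Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for decentralized representation learning assume that every node follows the protocol. We study how much communication is needed without this assumption. Each node of a bounded-degree network holds $m$ of $T$ noiseless linear regression tasks, with $n$ Gaussian samples in $\mathbb R^d$ per task. The task parameters are drawn independently from a well-conditioned Gaussian distribution of rank $r$. The honest nodes are connected and share no secret keys. The other nodes are Byzantine: they are computationally unbounded and know the parameters, but they do not see the honest samples.

For $\max(C,16m)\le r\le d/16$ and $n\le d/20$, we construct networks of degree four on which every protocol needs $\Omega(2^{r/(8m)})$ bits on some link to recover even half of the honest tasks. Only an $O(n/d)$ fraction of the nodes is Byzantine.

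We also give an algorithm that tolerates any number of Byzantine nodes using $2^{O(r/m)}\mathrm{poly}(d,T)$ bits per link. Up to logarithmic factors, it needs $T_0\gtrsim(r+m)^2$ honest tasks and $n\gtrsim dr/T_0+(r+m)^3d^{2/3}$ samples per task. In the range where both results apply, and with $T$ polynomial in $d$, polynomial worst-case communication is possible exactly when $r=O(m\log d)$.

## I. Introduction

Tasks that share a low-dimensional representation can be learned together from far fewer samples than each would need alone. Moothedath and Vaswani [1] proved that this saving does not require a server. On any connected network, the nodes can recover their tasks by exchanging $d\times r$ matrices with their neighbors. One of their reasons for removing the server is that it is a single point of failure. However, their algorithm sums gradients by average consensus, so one dishonest node can change the sum arbitrarily.

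Suppose that some nodes are dishonest and that the honest ones remain connected. All the useful data can still travel along honest paths, but nobody knows which paths these are. We ask:

*Can the honest nodes still benefit from their shared representation, and how much communication does this take?*

A natural defense is to test each neighbor's model on one's own data. In multi-task learning this defense is incomplete. A node with $m<r$ tasks can test only $m$ directions of the representation, yet it must relay all $r$ of them. A full test takes about $r/m$ nodes acting together. We show that, in the model and parameter range specified below, the worst-case communication cost is exponential in this number.

### A. Problem Setting and Notations

**Problem setting.** There are $L$ nodes on an undirected graph $\mathcal G$ of maximum degree $\Delta$, and the graph is known to all of them. Node $g$ holds a set $\mathcal S_g$ of $m$ tasks, so there are $T=mL$ tasks. As in [1], task $t$ has data

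$$y_t=X_t\theta_t^\star,\qquad X_t\in\mathbb R^{n\times d},$$

and node $g$ must recover $\theta_t^\star$ for each $t\in\mathcal S_g$.

A *protocol* runs for a prescribed number of synchronous rounds, with messages of prescribed lengths. Nodes may use their identities, private coins, a public random seed and unlimited computation. They share no secret keys. A node knows on which link a message arrives, and messages between honest neighbors arrive unchanged. The *cost* $B$ is the largest total number of bits carried by a link, counting both directions.

**Preliminaries.** We use the following assumptions.

**Assumption 1.1 (Tasks).** We have $\theta_t^\star=\Gamma^\star w_t$. The unknown matrix $\Gamma^\star\in\mathbb R^{d\times r}$ has rank $r$ and condition number at most $\kappa$. The *heads* $w_t$ are i.i.d. $N(0,I_r)$.

**Assumption 1.2 (Inputs).** All entries of the matrices $X_t$ are i.i.d. standard Gaussian and independent of the heads.

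**Assumption 1.3 (Attackers).** The unknown set $H$ of honest nodes is fixed before any randomness is drawn, and it induces a connected subgraph. The other nodes may collude and send arbitrary messages. They are computationally unbounded. They know $\Gamma^\star$, the heads, $H$, the public seed and every message sent so far. They have no other access to the honest nodes' samples.

With $\kappa=1$, the first two assumptions give the data model of the experiments in [1]. The tasks are spread evenly over the network, so our lower bound does not come from an unfavorable placement of tasks.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $P_V$ for the orthogonal projection onto a subspace $V$, and $\preceq$ for the semidefinite order. Total variation distance is denoted $\mathrm{TV}$. The *relative error* of an estimate $a$ of task $t$ is $\|a-\theta_t^\star\|/\|\theta_t^\star\|$. We set

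$$\nu:=r+m+\log(dT).$$

The positive constants $c,C$ may change between uses. They depend only on $\Delta$ and $\kappa$, and they are absolute in the lower bound.

### B. Contributions

Under Assumptions 1.1–1.3 we prove two results.

1. **An exponential lower bound (Theorem 4.2).** For $16m\le r\le d/16$ and $n\le d/10$, we bound the fraction of tasks that an arbitrary interactive protocol can recover on certain networks of degree four. This fraction tends to zero when $n/d\to0$, $r\to\infty$ and $B=o(2^{r/(8m)})$. The Byzantine fraction then also tends to zero, and the total amount of honest data can be arbitrarily large.

2. **An algorithm whose exponent has the same order (Theorem 4.1).** On every bounded-degree network, and against any number of Byzantine nodes, it recovers all honest tasks at cost $2^{O(r/m)}\mathrm{poly}(d,T)$, provided the sample condition (2) holds. For example, take $m=1$, $r=\log d$, $T$ polynomial in $d$, and at least $d^{1/3}$ honest nodes. The algorithm then runs in polynomial time and needs $\tilde O(d^{2/3}\log(1/\epsilon))$ samples per task for relative error $\epsilon$.

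To our knowledge, no earlier work identifies this dependence on $r/m$. We also know of no earlier recovery guarantee with $n=o(d)$ and $m<r$ that asks only for connectivity of the honest nodes.

## II. Related Work

**Multi-task representation learning.** The statistical benefit of a shared linear representation is established in [3], [4], and fast federated algorithms are analyzed in [5], [6]. The decentralized algorithm of [1] was improved by Kang and Moothedath [2], whose number of consensus rounds per iteration does not depend on the target accuracy. All nodes are honest in these works.

**Byzantine-resilient learning.** The closest work on our data model is by Singh and Vaswani [7]. They use a trusted server, allow up to 40% Byzantine nodes, and give every node measurements of every task. Their attackers also see the honest data, so the two attack models are incomparable. Server-based resilient representation learning is also studied in [8], [9]. The decentralized screening methods surveyed in [10] require a bound on the number of Byzantine neighbors.

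Using one's own data to tolerate arbitrarily many attackers is a known idea. Li, Abbas and Koutsoukos [11] weight neighbors by their loss on local data in networked multi-task learning. Related validation steps appear in [12], [13]. Our question concerns relaying a model that no single node can validate.

**Reliable communication and lower bounds.** Reliable transmission despite $f$ faults requires connectivity $2f+1$ [14], [15]. This does not rule out learning, since a node can receive many candidates and test them on its own samples.

Our attack uses a covering graph, as in Fischer, Lynch and Merritt [15]. Its analysis uses the cut-and-paste property of protocols [16], [17] and a hidden-location information bound like that of [18]. The step specific to representation learning is to resample the representation while fixing the tasks of a short stretch of nodes.

**Tools used by the algorithm.** Committees that act as virtual nodes go back to Bracha [19]. Using neighbors' predictions as features is studied in [20]. Our rule for reusing validation data builds on the threshold tests and description-length arguments of [21], [22] and the update-on-discrepancy principle of [23]. The error recursion in Section V is the covariance recursion of the Kalman filter [24].

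## III. Resilient Decentralized Representation Learning

Let $T_0$ be a known lower bound on the number $m|H|$ of honest tasks, and let $\epsilon$ be the target error. If $n\ge d$, each node solves its own linear systems. We assume $n<d$ from now on.

The algorithm has $P=\lceil\log_2(1/\epsilon)\rceil$ phases. Each task keeps an estimate $a_t$, initially zero, and each phase halves a common bound on the relative errors. In every phase a task uses three fresh batches of $n_0=\lfloor n/(3P)\rfloor$ samples: a *validation batch*, a *gradient batch* and a *selection batch*.

### A. Reusable Validation

A task must estimate $v^\top\theta_t^\star$ for many directions $v$. Attackers may choose these directions after seeing earlier answers. Algorithm 1 keeps several estimates of the residual and corrects the lower-numbered ones when they disagree with a higher-numbered one.

> **Algorithm 1: Reusable validation for one task**
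>
> **Input:** estimate $a$, a batch of $n_0$ samples, query budget $Q\ge2$, failure probability $\eta\le1/2$.
>
> Set $J=\lceil\log_2Q\rceil+2$. Split the batch into parts $(X_j,y_j)$, $j\le J$, of size $n_1=\lfloor n_0/J\rfloor$. Set
> $$u_j=X_j^\top(y_j-X_ja)/n_1,\qquad \tau=C\sqrt{\log(Q/\eta)}\,\|y_1-X_1a\|/n_1.$$
> On each unit query $v$:
>
> 1. Let the *level* $i$ be the largest $j\ge2$ with $|v^\top(u_j-u_{j-1})|>\tau$, or $i=1$ if there is none.
> 2. Let $\rho$ be the multiple of $\tau$ nearest to $v^\top u_i$.
> 3. For every $j<i$, set $u_j\leftarrow u_j+(\rho-v^\top u_j)v$.
> 4. Return $v^\top a+\rho$.

Queries of other lengths are handled by scaling.

**Proposition 3.1.** Let the batch consist of standard Gaussian inputs with noiseless labels from a fixed parameter $\theta$, and let $a$ be fixed. Suppose that the queries depend on the batch only through earlier answers, and that $n_0\ge C\log^2(Q/\eta)$. Then, with probability at least $1-\eta$, each of the $Q$ answers is within

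$$C\log^2(Q/\eta)\,\|v\|\,\|\theta-a\|/\sqrt{n_0}$$

of $v^\top\theta$.

The proof is in Appendix B.

### B. Committees

Let $h=\lceil C_1\nu/m\rceil$, where $C_1$ is the constant in Fact A.2. A *committee* is a walk $\omega=(g_1,\dots,g_{2h})$ in $\mathcal G$. Its *leader* is $g_1$. Its tasks are those held by the nodes on the walk, and its internal messages travel along the walk.

The *neighbors* of $\omega$ are the walks $(g_0,g_1,\dots,g_{2h-1})$ and $(g_2,\dots,g_{2h},g_{2h+1})$. There are at most $2\Delta$ of them, and their leaders are adjacent to $g_1$. Each node belongs to at most $2h\Delta^{2h}$ committees.

All committees run in parallel. The leader of $\omega$ stores a subspace $V_\omega$ of dimension at most $2hm$.

### C. Scheduled Gradient Steps

Each task keeps its gradient batch unused until a scheduled step. Its gradient noise is therefore independent of the subspace that it is meant to improve. Set

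$$K=\left\lfloor\min\left\{\frac{d^{1/3}}{\nu^2},\frac{T_0}{10\log(dT)}\right\}\right\rfloor,\quad D=2\left\lceil\frac{5K\log(dT)}m\right\rceil,\quad R=(K+1)D.\tag{1}$$

Before the first phase, each task independently draws a uniform *slot* in $\{1,\dots,K\}$.

> **Algorithm 2: One phase**
>
> Set every $V_\omega=\{0\}$. Each task starts one instance of Algorithm 1 on its validation batch. This instance serves all of the task's committees.
>
> For steps $\ell=1,\dots,R$, each committee $\omega$ does the following.
>
> 1. **Collect.** The leader receives the neighboring committees' subspaces from step $\ell-1$. Let $W_\omega$ be the sum of these subspaces and $V_\omega$.
> 2. **Gradient.** If $\ell=jD$, the leader adds to $W_\omega$ the vector
> $$z_t=a_t+X^\top(y-Xa_t)/n_0$$
> for each of its own tasks $t$ with slot $j$. Here $(X,y)$ is the gradient batch of task $t$.
> 3. **Refit.** The leader sends an orthonormal basis $Z$ of $W_\omega$ along the walk. Each task $t$ of $\omega$ queries Algorithm 1 on the received columns, obtains an answer vector $c_t$, and returns $c_t/\|c_t\|$.
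> 4. **Compress.** The leader multiplies each returned vector by $Z$, and computes and rounds an orthonormal basis of their span. The new $V_\omega$ is the span of this rounded basis.
>
> After step $R$, task $t$ has one candidate per committee: the last received basis multiplied by $c_t$. Its new $a_t$ is the candidate with the smallest residual on its selection batch.

Every transmitted vector is a unit vector or zero, rounded to Euclidean error at most $\zeta=\epsilon^2/d^2$. We use the convention $0/0=0$. Messages are padded to a fixed length, and missing or malformed messages are read as zero.

We always have

$$\dim W_\omega\le p:=(2\Delta+1)2hm+m\le C\nu.$$

Algorithm 1 is run with $Q=2h\Delta^{2h}pR$ and $\eta=(dT)^{-10}$.

## IV. Main Results and Discussion

### A. Main Results

The first theorem places no limit on the number of attackers.

**Theorem 4.1 (Upper bound).** Suppose that Assumptions 1.1–1.3 hold, $0<\epsilon\le1/2$, $m|H|\ge T_0\ge C\nu^2$, and

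$$n\ge C\left(\frac{dr\log(dT)}{T_0}+\nu^3d^{2/3}\right)\log(1/\epsilon).\tag{2}$$

Then, against every attack, with probability at least $1-1/d$, the algorithm of Section III recovers every honest task with relative error at most $\epsilon$. Its cost, and its number of arithmetic operations per node, are at most $2^{Cr/m}(dT)^C$.

The second theorem shows that the exponential factor is needed even when the attackers are few.

**Theorem 4.2 (Lower bound).** Let $16m\le r\le d/16$, $1\le n\le d/10$ and $N\ge2$. There is a network of maximum degree four with the following property. For every protocol of cost $B$, there are a matrix $\Gamma^\star$, an honest set and an attack satisfying Assumptions 1.1–1.3 with $\kappa=2$, such that:

1. At least $N$ nodes are honest, and at most a $5n/d$ fraction of the nodes is Byzantine.
2. The expected fraction of honest tasks recovered with relative error at most $1/4$ is at most

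$$\frac{5n}d+12\sqrt{B\,2^{-r/(8m)}}+Ce^{-cr}.\tag{3}$$

To combine the theorems, consider networks with $\Delta\le4$ and $T\le d^3$. Let $B^\star$ be the least cost at which each such network has a protocol that recovers all honest tasks to relative error $1/4$ with probability at least $1/2$. The protocol must work whenever Assumptions 1.1–1.3 hold with $\kappa=2$ and there are at least $d$ honest tasks.

**Corollary 4.3.** If $r\ge\max(C,16m)$ and $C(r+\log d)^3d^{2/3}\le n\le d/20$, then

$$c\,2^{r/(8m)}\le B^\star\le2^{Cr/m}d^C.$$

In this range, $B^\star$ is polynomial in $d$ if and only if $r=O(m\log d)$.

*Proof.* For the upper bound, apply Theorem 4.1 with $T_0=d$ and $\epsilon=1/4$. For the lower bound, apply Theorem 4.2 with $N=d$. The network of Section VI has $T\le Ndr/(5n)\le d^3$. Success forces (3) to be at least $1/2$. Its first term is at most $1/4$ and its last is at most $1/8$, so $B\ge2^{r/(8m)}/96^2$. ∎

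**Remark 1.** Corollary 4.3 covers ranks up to $cd^{1/9}$, while Theorem 4.2 covers ranks up to $d/16$. The term $d^{2/3}$ in (2) has no counterpart in the fault-free guarantee of [1], and we do not claim that it is optimal. When $T_0\le d^{1/3}/\nu^3$, the first term of (2) dominates. The required value of $nT_0$ is then within logarithmic factors of $dr$.

### B. Time and Communication Complexity

One step of Algorithm 2 takes $O(h)$ rounds. By (1), $R\le24K^2\nu$, so the whole algorithm takes $O(d^{2/3}\log(1/\epsilon))$ rounds.

In one step, a committee transmits $O(\nu d)$ numbers per hop, each of $O(\log(d/\epsilon))$ bits. It performs $\mathrm{poly}(d)$ arithmetic operations. The number of committees containing a given node is at most

$$2h\Delta^{2h}\le2^{Cr/m}(dT)^C.$$

Since (2) and $n<d$ give $\log(1/\epsilon)\le d$, the complexity bounds of Theorem 4.1 follow.

**Remark 2.** The proof of correctness uses fewer than $2L$ committees, all of them honest. If $H$ were known, running only those committees would have polynomial cost. The exponential factor therefore comes entirely from not knowing $H$.

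### C. Proving Theorem 4.1

The main step is the following guarantee for one phase.

**Theorem 4.4 (One phase).** Assume the hypotheses of Theorem 4.1 and $n<d$. There is an event of probability at least $1-1/(2d)$, determined by the heads and slots, on which the following holds.

Suppose that all honest estimates have relative error at most $\delta\in[\epsilon,1]$ at the start of a phase. Then, with conditional probability at least $1-1/(2d^2)$, they all have relative error at most $\delta/2$ at its end.

**Proof of Theorem 4.1.** The initial relative errors equal one. Apply Theorem 4.4 with $\delta=1,1/2,\dots,2^{1-P}$, and take a union bound over the $P\le d$ phases. Section IV-B gives the complexity bounds. ∎

## V. Proving Theorem 4.4: One Phase

We follow a subspace along a route of honest committees. Each step loses a little accuracy, and each scheduled gradient improves one direction.

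Condition (2) and $n<d$ imply $d\ge C\nu^9$. Together with $T_0\ge C\nu^2$, (1) and $R\le24K^2\nu$, this gives

$$K\ge C_1\nu,\qquad \max(2h,D)\le2(|H|-1),\qquad n_0\ge C\left(\frac{dr}K+r\nu^5R\right).\tag{4}$$

The last constant can be made as large as needed by increasing the constant in (2).

Multiplying a task's labels by a positive number scales its estimates and leaves the subspaces and normalized answers unchanged. We may therefore normalize the tasks and write $\theta_t^\star=U^\star b_t$, where $U^\star$ is an orthonormal basis of the range of $\Gamma^\star$ and $\|b_t\|=1$.

For a subspace $V$, define the $r\times r$ error matrix

$$E(V):=U^{\star\top}(I-P_V)U^\star.$$

Thus $x^\top E(V)x=\mathrm{dist}(U^\star x,V)^2$. If $V\subseteq W$, then $E(W)\preceq E(V)$. In particular, vectors supplied by attackers cannot increase this error in the Collect step.

### A. A Route of Honest Committees

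Fix a spanning tree of the honest subgraph and a closed tour that traverses each tree edge twice. A segment of $q\le2(|H|-1)$ tour edges visits at least $q/2+1$ distinct nodes.

Index the tour cyclically, and let $\omega_i$ be the walk formed by the $2h$ positions starting at $i$. We call these the *tour committees*. Each is entirely honest and has at least $hm\ge C_1\nu$ tasks. Consecutive tour committees are neighbors, and every honest node leads at least one of them.

The nodes at positions $i,\dots,i+D$ hold at least $5K\log(dT)$ distinct tasks. A given slot is missing among these tasks with probability at most $(dT)^{-5}$. Suppose that no slot is missing for any $i$. For each $i$, choose tasks $t_1,\dots,t_K$ from this segment, with $t_j$ in slot $j$, by a rule that ignores the heads.

Apply Fact A.2 to these sets and to the task sets of the tour committees. There are at most $4L$ sets in all. With probability at least $1-1/(2d)$, no slot is missing and each of these sets $\mathcal A$ satisfies

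$$\frac{|\mathcal A|}{2\kappa^2r}I\preceq\sum_{t\in\mathcal A}b_tb_t^\top\preceq\frac{2\kappa^2|\mathcal A|}rI.\tag{5}$$

This is the event in Theorem 4.4. We now condition on the heads, the slots and all earlier phases.

For each $i$, fix a *route* that assigns a tour committee to every step $0,\dots,R$ and moves by at most one position per step. We require that:

- at step $jD$, for $1\le j\le K$, the committee's leader holds task $t_j$;
- at steps $0$ and $R$, the committee is $\omega_i$.

Such a route exists because all the required positions lie in a segment of length $D$.

### B. Bounding the Loss from Refitting

We have $\log(Q/\eta)\le C\nu$. A task's validation batch affects the rest of the system only through its answers. By Proposition 3.1, except with probability $T(dT)^{-10}$, every honest answer has error at most $\alpha\|v\|$, where

$$\alpha=C\nu^2\delta/\sqrt{n_0}.$$

We work on this event. By (4) and the choice of $\zeta$,

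$$\zeta\le\alpha,\qquad \sqrt p\,\zeta\le\alpha^2,\qquad 5\sqrt p\,\alpha\le\delta/8.$$

**Lemma 5.1.** At every step, each tour committee $\omega$ satisfies

$$E(V_\omega)\preceq E(W_\omega)+\frac{Cr\nu^5\delta^2}{n_0}I.$$

At step $R$, the candidate that it gives to each of its tasks $t$ is within $\delta/8$ of $P_{W_\omega}\theta_t^\star$.

*Proof.* Write $W=W_\omega$. Each received column is within $\zeta$ of a column of $Z$. Hence

$$\|c_t-Z^\top\theta_t^\star\|\le3\sqrt p\,\alpha,\qquad \|c_t\|\le2.$$

The candidate differs from $Zc_t$ by at most $2\sqrt p\,\zeta$. This proves the second claim.

Let $V$ be the span computed in the Compress step before its basis is rounded. The returned vector, multiplied by $\|c_t\|$, is within $2\zeta$ of $c_t$. So for every task of $\omega$, the subspace $V$ contains a vector

$$P_W\theta_t^\star+e_t,\qquad e_t\in W,\quad \|e_t\|\le5\sqrt p\,\alpha.$$

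Let $\Phi$ and $\Xi$ have columns $b_t$ and $e_t$, respectively, and put $\Phi^+=\Phi^\top(\Phi\Phi^\top)^{-1}$. The columns of $P_WU^\star+\Xi\Phi^+$ lie in $V$. The columns of $\Xi$ are orthogonal to those of $(I-P_W)U^\star$. Therefore

$$E(V)\preceq E(W)+\|\Xi\Phi^+\|^2I.$$

By (5),

$$\|\Xi\Phi^+\|^2\le\frac{\|\Xi\|_F^2}{\lambda_{\min}(\Phi\Phi^\top)}\le50\kappa^2rp\alpha^2.$$

Rounding an orthonormal basis of $V$ increases the distance from any unit vector to the span by at most $\sqrt p\,\zeta$. It thus adds at most $3\sqrt p\,\zeta I\preceq3\alpha^2I$ to the error matrix. Substituting $p\le C\nu$ and the value of $\alpha$ proves the first claim. ∎

### B. The Gain from a Gradient Step

**Lemma 5.2.** Let $E(V)\preceq\lambda F$, where $\lambda\ge1$ and $F\succ0$. Let $Y=(I-P_V)U^\star$ and $z=U^\star b+\xi$, and suppose that

$$\|\xi\|^2\le\sigma^2,\qquad \|P_{\mathrm{range}(Y)}\xi\|^2\le\sigma^2/K\tag{6}$$

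for some $\sigma>0$. Then every subspace $W$ containing $V$ and $z$ satisfies

$$E(W)\preceq\lambda\left(1+\frac1K\right)\left(F^{-1}+\frac{bb^\top}{2\sigma^2}\right)^{-1}.$$

*Proof.* Put

$$f=\frac{Fb}{b^\top Fb+2\sigma^2},\qquad A=I-bf^\top,\qquad \xi'=(I-P_V)\xi.$$

For $x\in\mathbb R^r$, the vector $P_VU^\star x+(f^\top x)(I-P_V)z$ lies in $W$. Subtracting it from $U^\star x$ leaves $YAx-(f^\top x)\xi'$. Since $Y^\top\xi'=Y^\top\xi$, condition (6) gives

$$
\begin{aligned}
x^\top E(W)x&\le\|YAx\|^2+\frac{2\sigma}{\sqrt K}|f^\top x|\,\|YAx\|+\sigma^2(f^\top x)^2\\
&\le\left(1+\frac1K\right)\|YAx\|^2+2\sigma^2(f^\top x)^2.
\end{aligned}
$$

Now use $Y^\top Y=E(V)\preceq\lambda F$ and the identity

$$A^\top FA+2\sigma^2ff^\top=F-\frac{Fbb^\top F}{b^\top Fb+2\sigma^2}=\left(F^{-1}+\frac{bb^\top}{2\sigma^2}\right)^{-1}.\qquad∎$$

### C. Proof of Theorem 4.4

Fix one route, and define

$$\sigma^2=\frac{\delta^2K}{2000\kappa^2r},\qquad F_j=\left(I+\frac1{2\sigma^2}\sum_{q=1}^jb_{t_q}b_{t_q}^\top\right)^{-1}.$$

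By (5) and $\delta\le1$,

$$F_K\preceq\frac{\delta^2}{500}I,\qquad F_j\succeq c\delta^2I\quad(0\le j\le K).\tag{7}$$

Let $V_\ell$ and $W_\ell$ be the subspaces of the route's committee at step $\ell$. The Collect step ensures that $V_{\ell-1}\subseteq W_\ell$.

At step $\ell=jD$, the subspace $W_\ell$ also contains $z_{t_j}=U^\star b_{t_j}+\xi$, where

$$\xi=(X^\top X/n_0-I)(\theta_{t_j}^\star-a_{t_j}).$$

This gradient batch has not been used before step $\ell$, so it is independent of $V_{\ell-1}$. By Fact A.1, except with probability $(dT)^{-10}$,

$$\|\xi\|^2\le\frac{C\delta^2d}{n_0},\qquad \|P_{\mathrm{range}((I-P_{V_{\ell-1}})U^\star)}\xi\|^2\le\frac{C\delta^2\nu}{n_0}.$$

By (4), these bounds imply (6). Also, by (4) and (7), the additive loss in Lemma 5.1 is at most $F_j/R$ for every $j$.

Initially $E(V_0)=I=F_0$. Lemmas 5.1 and 5.2 now give, by induction on $\ell$,

$$E(W_\ell),\ E(V_\ell)\preceq(1+1/K)^j(1+1/R)^\ell F_j,$$

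where $j$ is the number of scheduled gradients that the route has met by step $\ell$. In particular,

$$E(W_R)\preceq e^2F_K\preceq\frac{\delta^2}{64}I.$$

Every honest task belongs to the final committee of some route. By Lemma 5.1, it therefore has a candidate with error at most $\delta/8+\delta/8=\delta/4$.

A task has at most $e^{C\nu}$ candidates, all independent of its selection batch. Since $n_0\ge C\nu$, chi-square concentration applies to all of them at once. Except with probability $(dT)^{-10}$, each residual norm divided by $\sqrt{n_0}$ is between $2/3$ and $4/3$ times the candidate's true error. The selected candidate then has error at most $\delta/2$.

We have excluded at most $2T+2LK\le4dT$ events, each of probability at most $(dT)^{-10}$. A union bound completes the proof. ∎

## VI. Proving Theorem 4.2: The Lower Bound

The network consists of long paths, called islands, separated by short barriers. The tasks in a barrier span only part of the representation. The attackers simulate exponentially many networks whose representations all agree on that part. We show that a protocol of low cost cannot single out the real continuation, so each island is left with too little information.

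### A. The Network and the Attack

Set

$$k=\left\lfloor\frac r{8m}\right\rfloor-1\ge1,\qquad s=\left\lfloor\frac{dr}{10mn}\right\rfloor\ge\frac{dr}{20mn}.$$

An *island* is a path of $s$ nodes. A *barrier* has $2k+2$ layers. The first and last layers are single nodes, called its left and right *gates*, and every other layer has two nodes. Consecutive layers are completely joined, and there are no edges within a layer.

Arrange $N$ islands in a row, and put barrier $j$ between islands $j$ and $j+1$. Join each gate to the nearest island endpoint by one edge, called a *bridge*. The maximum degree is four. Since $4k+2\le s$, we have $T\le2Nsm\le Ndr/(5n)$.

In each two-node layer, independently choose one node uniformly to be Byzantine. All other nodes are honest, and they form an induced path. Since

$$\frac{2k+2}s\le\frac{5n}d,\tag{8}$$

the first claim of Theorem 4.2 holds.

For now, let $\Gamma^\star$ have i.i.d. standard Gaussian entries. Index the honest heads by position along the honest path. They are then independent of the choice of Byzantine nodes. Until Section VI-D, we condition on these heads and on the public seed.

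**Unfolded barriers.** An *unfolded barrier* is the universal covering tree of a barrier. Each vertex is a copy of a barrier node and has exactly one neighbor for each of that node's neighbors in the barrier. The tree looks the same from any two copies of a node. From each copy of a gate there are $2^{2k}$ *crossings*, that is, paths that visit every layer once. They end at distinct copies of the opposite gate.

**Labels.** A vertex with label $u\in\mathbb R^{d\times r}$ runs the program of the node that it copies. It uses fresh coins and fresh samples with parameters $uw_t$, where the $w_t$ are the honest heads at its position.

A *$j$-resample of $u$* is a standard Gaussian matrix $u'$ conditioned on

$$u'w_t=uw_t\quad\text{for all honest tasks }t\text{ of barrier }j.$$

Its distribution depends on $u$ only through these parameters.

**Branches.** We define random trees $\mathsf{Right}_j(u)$ and $\mathsf{Left}_j(u)$, which can be attached by a bridge to a right or left gate of barrier $j$.

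The tree $\mathsf{Right}_j(u)$ starts with a copy of island $j+1$ labeled $u$. If $j+1<N$, it continues as follows.

1. Join the island to a left gate of an unfolded copy of barrier $j+1$, also labeled $u$.
2. Choose a uniform crossing from that gate, and attach $\mathsf{Right}_{j+1}(u)$ at its end.
3. At every remaining gate, attach an independent $\mathsf{Left}_{j+1}(u')$ or $\mathsf{Right}_{j+1}(u')$, according to the gate's side. Use a fresh $(j+1)$-resample $u'$ of $u$ for each gate.

The tree $\mathsf{Left}_j(u)$ is defined in mirror image, starting from island $j$. Each finite depth of these trees is determined by finitely many recursive calls, so they are well defined.

**The attack.** Take one copy of each island and one unfolded copy of each barrier, all labeled $\Gamma^\star$. Join them along the crossings given by the honest path. At each unused gate of barrier $j$, attach an independent branch labeled by a fresh $j$-resample of $\Gamma^\star$. Call the resulting tree $\mathcal T$, and call its copy of the honest path the *spine*.

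Every link from an honest node to a Byzantine node corresponds to exactly one edge leaving the spine. On that link, the Byzantine node simulates the part of $\mathcal T$ behind this edge. Only a finite part matters, because the protocol has finitely many rounds.

This attack uses no honest samples. The honest nodes' views have exactly the joint distribution of the spine's views in $\mathcal T$, so we analyze the protocol on $\mathcal T$.

By construction, the parts behind the two spine gates of barrier $j$ are distributed as $\mathsf{Left}_j(\Gamma^\star)$ and $\mathsf{Right}_j(\Gamma^\star)$. They are independent given $\Gamma^\star$. Here the honest crossings of the other barriers count as internal randomness of these branches.

### B. A Cut-and-Paste Lemma

Suppose that the two sides of a tree edge have independent internal randomness. The transcript $M$ on that edge then satisfies

$$\Pr(M=x)=\alpha(x)\beta(x).$$

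Here $\alpha(x)$ is the probability that the left side sends its messages in $x$ when it is fed the other messages in $x$, and $\beta(x)$ is defined likewise for the right side.

Given $M=x$, the distribution of the left side's entire view depends only on the left side. Consequently, replacing the right side changes the left side's view, in total variation, by no more than it changes $M$. The same statements hold for three parts separated by two edges, with one factor for each part.

**Lemma 6.1.** Let $\alpha,\alpha',\beta,\beta',\gamma$ be nonnegative functions on a finite set. Suppose that $\alpha\gamma\beta$, $\alpha'\gamma\beta$, $\alpha\gamma\beta'$ and $\alpha'\gamma\beta'$ are probability distributions. Then

$$\mathrm{TV}(\alpha\gamma\beta,\alpha'\gamma\beta')\le\mathrm{TV}(\alpha\gamma\beta,\alpha'\gamma\beta)+\mathrm{TV}(\alpha\gamma\beta,\alpha\gamma\beta').$$

*Proof.* For distributions $\pi,\pi'$, we have $\mathrm{TV}(\pi,\pi')=\mathbb E_\pi(1-\pi'/\pi)_+$. On the support of $\alpha\gamma\beta$, put $u=\alpha'/\alpha$ and $v=\beta'/\beta$. Take expectations in the inequality $(1-uv)_+\le(1-u)_++(1-v)_+$. ∎

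### C. Bounding the Information That Crosses a Barrier

Fix an island on the spine and an adjacent barrier $j$. To *sever* this barrier, replace the branch at its far spine gate by an independent branch labeled with a fresh $j$-resample of $\Gamma^\star$. Put

$$\chi=\sqrt{B\,2^{-k}}.$$

**Lemma 6.2.** Given $\Gamma^\star$, consider the total variation distance between the island's views before and after severing one adjacent barrier. Its expectation over $\Gamma^\star$ is at most $3\chi$.

*Proof.* By symmetry, suppose that the barrier is on the island's right. Condition on the parameters of its honest tasks and on the choice of honest nodes in its two middle layers. The conditional distribution of $\Gamma^\star$ is now the distribution $\pi$ of a $j$-resample.

Root the unfolded barrier at the spine edge between the two middle layers, and let $M$ be the transcript on this edge. Moving directly left from the edge, one can reach $2^{k-1}$ distinct left gates. The spine's left gate $a$ is uniform among them. Its right gate $b$ is likewise uniform among $2^{k-1}$ right gates. Both choices are independent of $\Gamma^\star$.

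Consider the reference experiment in which the branches at all gates receive independent labels from $\pi$. Write the distribution of $M$ in this experiment as $\bar\alpha\bar\beta$. Let $\alpha_{a,u}$ be the left factor when the label at gate $a$ is fixed to $u$. Define $\beta_{b,u}$ in the same way on the right.

Given $a,b$ and $\Gamma^\star=u$, the transcript has distribution $\alpha_{a,u}\beta_{b,u}$ before severing and $\alpha_{a,u}\bar\beta$ after severing.

In the reference experiment, the labels $u_a$ at the $2^{k-1}$ left gates are independent. Their mutual informations with $M$ therefore satisfy

$$\sum_aI(M;u_a)\le I\big(M;(u_a)_a\big)\le B\ln2.$$

Moreover,

$$I(M;u_a)=\mathbb E_{u\sim\pi}\,\mathrm{KL}(\alpha_{a,u}\bar\beta\,\|\,\bar\alpha\bar\beta).$$

Pinsker's inequality and Jensen's inequality give

$$\mathbb E_{a,u}\,\mathrm{TV}(\alpha_{a,u}\bar\beta,\bar\alpha\bar\beta)\le\sqrt{\frac{B\ln2}{2\cdot2^{k-1}}}\le\chi.$$

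The same argument gives $\mathbb E_{b,u}\,\mathrm{TV}(\bar\alpha\beta_{b,u},\bar\alpha\bar\beta)\le\chi$.

For each fixed $(a,b,u)$, the triangle inequality and Lemma 6.1 with $\gamma=1$ yield

$$\mathrm{TV}(\alpha_{a,u}\beta_{b,u},\alpha_{a,u}\bar\beta)\le2\,\mathrm{TV}(\alpha_{a,u}\bar\beta,\bar\alpha\bar\beta)+\mathrm{TV}(\bar\alpha\beta_{b,u},\bar\alpha\bar\beta).$$

The expectation of the right-hand side is at most $3\chi$. The island lies on the unchanged side of the middle edge, so its view changes by no more than $M$ does. Finally, averaging over the choice of crossing cannot increase total variation distance. ∎

**Corollary 6.3.** Severing all barriers adjacent to an island changes the joint distribution of $\Gamma^\star$ and the island's view by at most $6\chi$.

*Proof.* An end island has one adjacent barrier, and Lemma 6.2 applies directly. For any other island, fix $\Gamma^\star$ and cut $\mathcal T$ at the island's two bridges. The three parts are independent, and severing a barrier changes only the corresponding outer part. Apply Lemma 6.1 to the pair of bridge transcripts, with the unsevered experiment as $\alpha\gamma\beta$. Then average over $\Gamma^\star$ and use Lemma 6.2 twice. ∎

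### D. Proof of Theorem 4.2

After severing, everything outside the island depends on $\Gamma^\star$ only through the task parameters of the adjacent barriers. Fix a task $t$ in the island. Its estimate is then a randomized function of the heads, these barrier parameters and the island's data. We show that any such estimate has relative error greater than $1/4$, except with probability $Ce^{-cr}$.

The barrier parameters and the labels of the island's other tasks are linear measurements of $\Gamma^\star$. Let $\mathcal L\subseteq\mathbb R^{d\times r}$ be the span of their measurement matrices. This subspace is independent of $w_t$, and

$$\dim\mathcal L\le2(2k+2)md+smn\le\frac{dr}2+\frac{dr}{10}=0.6\,dr.$$

Let $w=w_t/\|w_t\|$, and let $e_1,\dots,e_d$ be the standard basis. Condition on the heads, the island's inputs and these measurements. The vector $\Gamma^\star w$ is then Gaussian. Its covariance is at most $I$ and has trace $d-q(w)$, where

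$$q(w)=\sum_{i=1}^d\|P_{\mathcal L}(e_iw^\top)\|_F^2.$$

The quadratic form $q$ has operator norm at most $d$ and trace $\dim\mathcal L$. On the unit sphere it is therefore $2d$-Lipschitz, with mean at most $0.6d$. By concentration on the sphere, $q(w)\le0.7d$ except with probability $2e^{-cr}$.

Now condition also on the $n$ labels of task $t$. Each scalar measurement lowers the trace of a covariance $\Sigma\preceq I$ by at most one. The remaining covariance thus satisfies

$$\Sigma\preceq I,\qquad \mathrm{tr}\,\Sigma\ge0.3d-n\ge0.2d.$$

By Fact A.3, any estimate of $\Gamma^\star w$ has squared error greater than $0.1d$, except with probability $e^{-cd}$. Also, $\|\Gamma^\star w\|^2\le1.5d$ except with probability $e^{-cd}$. Outside these events, the squared relative error exceeds $1/15$, which is greater than $1/16$.

By Corollary 6.3, each island task is recovered in the actual network with probability at most $6\chi+Ce^{-cr}$. By (8), barrier tasks make up at most a $5n/d$ fraction of the honest tasks. Since $2^{-k}\le4\cdot2^{-r/(8m)}$, the bound (3) holds on average over $\Gamma^\star$ and $H$.

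Finally, since $r\le d/16$, all singular values of $\Gamma^\star$ lie in $[\frac23\sqrt d,\frac43\sqrt d]$ except with probability $2e^{-d/288}$ (Fact A.3). Conditioning on this event changes the expected recovered fraction by at most that probability. Hence (3) holds for some fixed $H$ and some fixed $\Gamma^\star$ of condition number at most two. ∎

## VII. Conclusions

In the Gaussian model of Assumptions 1.1–1.3, and in the range of Corollary 4.3, the worst-case communication cost of resilient decentralized representation learning is $2^{\Theta(r/m)}$ up to polynomial factors. The exponent is proportional to the number of nodes whose tasks are needed to span the representation. Its order is the same for an $O(n/d)$ fraction of attackers as for an unlimited number.

Three questions remain open:

1. What is the smallest $n$ for which cost $2^{O(r/m)}\mathrm{poly}(d,T)$ suffices?
2. Does the lower bound hold against efficient attackers? Our attack simulates an exponentially large tree, and we do not cover networks with pre-distributed keys.
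3. What is the best constant in the exponent?

## Appendix A. Preliminaries

**Fact A.1.** Let $X$ be an $n'\times d$ standard Gaussian matrix, and fix $e\ne0$. Put

$$\xi=(X^\top X/n'-I)e,\qquad \phi=Xe/\|e\|.$$

Let $x\ge1$ and $n'\ge Cx$. With probability at least $1-2\exp(-x)$,

$$\big|\|\phi\|^2/n'-1\big|\le C\sqrt{x/n'}\le1/2.\tag{9}$$

Condition on any $\phi$ satisfying (9). For every fixed subspace $V$ and every $x'>0$, with probability at least $1-\exp(-x')$,

$$\|P_V\xi\|^2\le C\|e\|^2(x+\dim V+x')/n'.$$

*Proof.* Inequality (9) is chi-square concentration. Decomposing the rows of $X$ along $e$ and $e^\perp$ gives

$$\xi=\left(\frac{\|\phi\|^2}{n'}-1\right)e+\frac{\|\phi\|\,\|e\|}{n'}\,\psi,$$

where $\psi$ is standard Gaussian in $e^\perp$ and independent of $\phi$. By Gaussian concentration, $\|P_V\psi\|\le\sqrt{\dim V}+\sqrt{2x'}$ with probability at least $1-\exp(-x')$. ∎

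**Fact A.2.** There is an absolute constant $C_1$ such that any set $\mathcal A$ of at least $C_1\nu$ tasks, chosen independently of the heads, satisfies (5) with probability at least $1-(dT)^{-10}$.

*Proof.* Let $\bar w_t=w_t/\|w_t\|$. The vectors $\sqrt r\,\bar w_t$ are independent, isotropic and sub-Gaussian with an absolute constant. For $C(r+x)$ or more such vectors, the sample covariance is within $1/2$ of $I$ in operator norm with probability at least $1-2e^{-x}$ [25, Theorem 4.6.1].

Write $\Gamma^\star=U^\star G$. Then $b_t=G\bar w_t/\|G\bar w_t\|$. Passing from $\bar w_t$ to $b_t$ changes each eigenvalue bound by a factor of at most $\kappa^2$. ∎

**Fact A.3.**

1. Let $z\in\mathbb R^d$ be Gaussian with covariance $\Sigma\preceq I$ and $\mathrm{tr}\,\Sigma\ge0.2d$. For every fixed $a$, we have $\Pr(\|z-a\|^2\le0.1d)\le e^{-cd}$.
2. The singular values of a $d\times r$ standard Gaussian matrix lie within $\sqrt r+x$ of $\sqrt d$ with probability at least $1-2e^{-x^2/2}$.

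*Proof.* By Anderson's inequality [26], the Gaussian measure of a ball of given radius is largest when the ball is centered at the mean. The first claim then follows from the lower tail bound for a weighted chi-square sum with weights at most one. The second claim is the standard Gaussian singular value bound [25, Section 7.3]. ∎

## Appendix B. Proof of Proposition 3.1

Put $e=\theta-a$. If $e=0$, all answers are exact. Otherwise, write the initial states as $u_j=e+\xi_j$. Fix all randomness outside the batch, so that each query is a deterministic function of the earlier answers.

Let $\Lambda$ be a sufficiently large constant multiple of $\log(Q/\eta)$. Except with probability $\eta/3$, all the vectors $X_je/\|e\|$ satisfy (9) with $x=\Lambda$. Condition on these vectors. Then $\tau$ is fixed and the $\xi_j$ are independent. By Fact A.1, if the constant in $\tau$ is large enough,

$$\Pr\big(\|P_V\xi_j\|>\tau\sqrt k/5\big)\le\exp(-k\Lambda)\tag{10}$$

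for every $k\ge1$ and every fixed subspace $V$ of dimension at most $k$.

Call an answer *accurate* if $|\rho-v^\top e|\le J\tau$. Since

$$J\tau\le C\log^2(Q/\eta)\|e\|/\sqrt{n_0},$$

it suffices to show that all answers are accurate.

**Encoding an accurate run.** Fix $j$ and an initial segment of the run in which all answers are accurate. List the queries of level at least $j$. For each, record its index and the offset of $\rho/\tau$ from $\lfloor v^\top e/\tau\rfloor$. There are at most $(Q(2J+3))^k$ possible lists with $k$ entries.

The list and $\xi_1,\dots,\xi_{j-1}$ suffice to replay the segment and to compute the next query. At a listed query, the record gives $\rho$, which determines the updates of $u_1,\dots,u_{j-1}$. At an unlisted query, the level is below $j$, so those states alone determine the level and the answer.

Define this replay for every possible list, with arbitrary fixed conventions for lists that no run produces. For a fixed list, the replayed queries are independent of $\xi_j,\dots,\xi_J$. By (10) and a union bound, the following two properties hold except with probability $2\eta/3$.

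- For every $j<J$ and every list with $k$ entries, the span $V$ of its listed queries satisfies
$$\|P_V(\xi_j-\xi_{j+1})\|^2\le4k\tau^2/25.\tag{11}$$
- Every query $v$ in the replay for $j=J$ with the empty list satisfies $|v^\top\xi_J|\le\tau/5$.

Assume both properties.

**Counting corrections.** Consider an accurate initial segment. Let $k_j$ count its queries of level at least $j$, so that $k_1\le Q$ and $k_{J+1}=0$. Fix $j<J$, and let $V$ be the span of the queries of level at least $j$.

The difference $u_j-u_{j+1}$ changes only at queries of level greater than $j$, and only along the query direction, which lies in $V$. At level $j+1$, the magnitude of its component in that direction falls from more than $\tau$ to at most $\tau/2$. At any higher level, that component becomes zero.

Thus $\|P_V(u_j-u_{j+1})\|^2$ never increases, and it falls by at least $3\tau^2/4$ at each query of level $j+1$. By (11),

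$$k_{j+1}-k_{j+2}\le\frac{16}{75}k_j\le\frac{k_j}4.$$

If $k_{j+2}\le k_{j+1}/2$, this gives $k_{j+1}\le k_j/2$. Backward induction from $k_{J+1}=0$ yields

$$k_J\le Q\,2^{1-J}<1.$$

**The next answer is accurate.** Since $k_J=0$, the next query occurs in the replay for $j=J$ with the empty list. The state $u_J$ never changes, so $|v^\top(u_J-e)|\le\tau/5$.

If this query has level $i$, then $|v^\top(u_i-u_J)|\le(J-1)\tau$ by the definition of the level. Rounding adds at most $\tau/2$. The total error is therefore at most $J\tau$. By induction, all $Q$ answers are accurate. ∎
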